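# Few Negative Eigenvalues Are Not Enough for Quadratic Matrix Inequalities: A Running-Time Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function with a fixed number of negative eigenvalues can be minimized over a bounded convex set with a number of convex subproblems polynomial in $1/\epsilon$. We ask how far this extends to minimizing the largest eigenvalue of a quadratic matrix function, with normalized data and additive error $\epsilon$. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time polynomial in the input length and $1/\epsilon$. This holds even over a polytope, and even if the Lagrangian has at most 8000 negative eigenvalues for every positive semidefinite multiplier. The hard instances satisfy a stronger condition, bounded effective index. For diagonal matrix functions, that is, for any number of scalar quadratics, we show that this stronger condition does give a polynomial bound.

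## 1 Introduction

We study the quadratic matrix program
$$
({\rm QMP})\quad\left\{\begin{aligned}&\min~\phi(x)=\lambda_{\max}(F(x))\\&~{\rm s.t.}~~x\in\mathcal X,\end{aligned}\right.
$$
where $\mathcal X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$. The symmetric $p\times p$ matrix $F(x)$ is given in difference-of-convex form,
$$v^\top F(x)v=P(v;x)-N(v;x)+v^\top A(x)v .$$
Here $A$ is affine, and $P$ and $N$ are nonnegative combinations of squares of bilinear forms in $(v,x)$. We scale the data so that $|P(v;x)-N(v;x)|\le\|v\|^2\|x\|^2$. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $\phi(x)\le\min_{\mathcal X}\phi+\epsilon$.

We identify quadratic forms with their matrices. For a multiplier $\Gamma=\sum_s v^s(v^s)^\top\succeq0$, put $P_\Gamma=\sum_sP(v^s;\cdot)$ and $N_\Gamma=\sum_sN(v^s;\cdot)$. The Lagrangian $\langle\Gamma,F(x)\rangle$ has quadratic part $P_\Gamma-N_\Gamma$. The *Lagrangian index* of QMP is the largest number of negative eigenvalues of this matrix over all $\Gamma\succeq0$. The *effective index* is
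$$\sup_{\Gamma\succeq0}\ \iota(N_\Gamma,P_\Gamma),\qquad \iota(N,P)=\operatorname{tr}\big(N(P+N)^{+}\big),$$
where $^+$ denotes the pseudoinverse. An effective index of at most $d$ implies a Lagrangian index of at most $2d$ (Lemma 1).

The QCQP class of Zhang, Gao, Liu and Huang [1] is, after scaling, the case $p=1$. With the eigenvalue decomposition used there, both indices equal the number $r$ of negative eigenvalues of the objective. That problem is NP-hard for $r=1$ [2]. Nevertheless, by branching in an $r$-dimensional result space, the authors of [1] state an iteration bound of order $\epsilon^{-r}$, and they ask about more general quadratic programs. Earlier, Vavasis [3] obtained order $\epsilon^{-r/2}$ over polytopes, and Luo et al. [4] treated convex quadratic constraints. Del Pia [5] recently obtained a fully polynomial scheme for fixed $r$ over polyhedra in the Turing model.

Less is known when there are many non-convex functions. Bienstock's polynomial algorithm [6] needs a fixed number of constraints, and the branch-and-bound estimate of [7] is exponential in the number of variables. Bilinear matrix inequalities are NP-hard when no index is bounded [8]. The inertia of the Lagrangians governs the topology of systems of quadratic inequalities [9], so it is the natural candidate to replace $r$.

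In this paper, we show that it cannot do so for matrix inequalities. Under ETH, instances with effective index at most 4000 and encoding length $s$ cannot be solved in time $(s/\epsilon)^{o(\log\log(1/\epsilon))}$ (Theorem 5). This is a bound on running time for explicitly given instances, so it applies to every relaxation and every branching rule. The reduction in [2] does not give such a bound, since the problem it concerns has a fully polynomial scheme.

We also show that the matrix structure is essential. If $F$ is diagonal with effective index at most $d$, and its concave parts consist of $K$ squares in total, then $(2(K+1)/\epsilon)^{O(\lceil d\rceil)}$ convex subproblems suffice (Theorem 2). The negative directions of the diagonal entries may together span $\mathbb R^n$.

Several tools are borrowed. The quantity $\iota$ is the effective dimension of ridge regression [10]. Lemma 2 is a column selection result in the spirit of [12], proved by the barrier method of [11]. Geometric weights that pack many decisions into few negative directions appear in [2, 13]. Our choice of weights follows the intervals of a Fenwick tree [14], and our polytope is a Sherali–Adams relaxation [15].

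Sections 2 and 3 give the relaxation and the algorithm for the diagonal case. Section 4 proves the lower bound and uses only Lemma 1 from the earlier sections. Section 5 concludes.

## 2 Relaxation

We first record the properties of $\iota$.

**Lemma 1.** *For positive semidefinite matrices, the following hold.*

1. *$\iota(N,P)$ is nondecreasing in $N$ and nonincreasing in $P$.*
2. *$\iota(N_1+N_2,P)\le\iota(N_1,P)+\iota(N_2,P)$.*
3. *$\iota(N,P)\le\operatorname{rank}N$, and $P-N$ has at most $2\iota(N,P)$ negative eigenvalues.*
4. *If $N$ involves only a group $x'$ of coordinates and $P\succeq a\|x'\|^2$ with $a>0$, then $\iota(N,P)\le\operatorname{tr}N/a$.*

*Proof.* The number $\iota(N,P)$ is the limit, as $t\downarrow0$, of
$$\operatorname{tr}\big(N(P+N+tI)^{-1}\big)=n-\operatorname{tr}\big((P+tI)(P+N+tI)^{-1}\big).$$
Inversion reverses the semidefinite order. Hence the right side is nondecreasing in $N$, while the left side is nonincreasing in $P$ and subadditive in $N$.

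For part 3, let $G=P+N$. On the range of $G$, the matrix $G^{-1/2}NG^{-1/2}$ has eigenvalues in $[0,1]$ with sum $\iota(N,P)$. Those above $1/2$ correspond to the negative eigenvalues of $P-N=G-2N$.

For part 4, replace $P$ by $a\|x'\|^2$ and diagonalize $N$. ∎

For the rest of this section and in Section 3, let $F=\operatorname{diag}(\phi_1,\dots,\phi_p)$, where $\phi_i$ has quadratic part $Q_i=P_i-C_i^\top C_i$, with $P_i\succeq0$ and $\|Q_i\|\le1$. Let $c_1,\dots,c_K$ be all the rows of the matrices $C_i$. Assume that the effective index is at most $d$, where $d>0$, and put $\kappa=\lceil4d\rceil$.

**Lemma 2.** *For each $\gamma\in\mathbb R^p_+$ there is a set $S$ of at most $\kappa$ rows such that $Q_\gamma=\sum_i\gamma_iQ_i$ is positive semidefinite on $\{x:c_s^\top x=0,\ s\in S\}$.*

*Proof.* Let $N=\sum\gamma_iC_i^\top C_i$ and $G=N+\sum\gamma_iP_i$, and work in the range of $G$. For a row $c_s$ of $C_i$, put $a_s=\sqrt{\gamma_i}\,G^{-1/2}c_s$. Then $\sum\|a_s\|^2\le d$.

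For a subspace $V$, let $M$ be the compression of $\sum a_sa_s^\top$ to $V$, with eigenvalues $\lambda_i$. When $t\lambda_{\max}(M)<1$, define
$$\Psi(V,t)=\sum_ib_i,\qquad b_i=\frac{\lambda_i}{1-t\lambda_i}.$$
We start with the whole space and $t=0$, and maintain $\Psi(V,t)\le d$. We stop early if $M=0$.

Put $t'=t+1/(2d)$. Since $b_i\le d$, we have $1-t'\lambda_i=(1-t\lambda_i)(1-b_i/(2d))>0$. The new terms $b_i'$ satisfy $b_i\le b_i'\le2b_i$ and $b_i'-b_i=b_ib_i'/(2d)$. Therefore
$$\sum b_i'\le2d,\qquad\Psi(V,t')\le d+\frac1{2d}\sum b_i'^2 .$$

Let $Z=(I-t'M)^{-1}$ on $V$, so that $\Psi(V,t')=(\operatorname{tr}Z-\dim V)/t'$. Let $a\neq0$ be the projection of some $a_s$ onto $V$. Passing to $V\cap a_s^\perp$ replaces $Z$ by $Z-Zaa^\top Z/(a^\top Za)$. This lowers $\Psi$ by
$$\frac{a^\top MZ^2a}{a^\top Za}.$$
Summed over $s$, the numerators give $\sum b_i'^2$ and the denominators give $\sum b_i'\le2d$. Some $s$ therefore restores $\Psi\le d$, and we add it to $S$.

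After $\kappa$ steps we have $t\ge2$, so $\lambda_{\max}(M)\le1/2$. If $x$ is orthogonal to the selected rows, then $G^{1/2}x\in V$. Thus $x^\top Nx\le\frac12x^\top Gx$, which is the claim. ∎

Given $\epsilon\in(0,1]$, set
$$\alpha=\epsilon/2,\qquad\beta=\alpha^2/8,\qquad\delta^2=\alpha^3/48,$$
so that $6\delta^2/\alpha=\beta$. For a set $S$ of rows, let $\Pi$ be the orthogonal projector onto their span. For $\lambda$ in that span, consider
$$({\rm CP}_{S,\lambda}):\quad\min\ \max_i\{\phi_i(x)+\langle Q_i,\Sigma\rangle\}+\alpha\operatorname{tr}X+\frac6\alpha\big(\|\Pi x-\lambda\|^2+\langle\Pi,\Sigma\rangle\big)$$
subject to $x\in\mathcal X$, $\Sigma:=X-xx^\top\succeq0$ and $\operatorname{tr}X\le2$. The objective is a maximum of affine functions of $(x,X)$, so this is a convex program. As in [1], the parameters do not change its feasible region.

**Theorem 1.** *Let $x^*$ minimize $\phi(x)+\alpha\|x\|^2$ over $\mathcal X$. There is a set $S$ of at most $\kappa$ rows with the following property. If $\|\Pi x^*-\lambda\|\le\delta$ and $(x,X)$ solves ${\rm CP}_{S,\lambda}$ to within $\beta$, then $x$ is $\epsilon$-optimal.*

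*Proof.* The first-order condition at $x^*$ gives convex weights $\gamma_i$, supported on the functions attaining $\phi(x^*)$, such that $\Lambda=\sum\gamma_i\phi_i+\alpha\|\cdot\|^2$ satisfies $\nabla\Lambda(x^*)^\top(x-x^*)\ge0$ on $\mathcal X$. Note that $\Lambda(x^*)\le\min\phi+\alpha$.

Take $S$ from Lemma 2. For $\xi=a+b$ with $a=\Pi\xi$,
$$\xi^\top Q_\gamma\xi\ge-\|a\|^2-2\|a\|\|b\|\ge-\tfrac3\alpha\|a\|^2-\tfrac\alpha2\|b\|^2 .$$
Hence $Q_\gamma+\alpha I\succeq\frac\alpha2I-\frac3\alpha\Pi$.

Put $M=\Sigma+(x-x^*)(x-x^*)^\top$ and $\Delta=\|\Pi x-\lambda\|^2+\langle\Pi,\Sigma\rangle$. Then $\langle\Pi,M\rangle\le2\Delta+2\delta^2$. So the objective value $f$ at $(x,X)$ satisfies
$$f\ge\Lambda(x^*)+\langle Q_\gamma+\alpha I,M\rangle+\tfrac6\alpha\Delta\ge\Lambda(x^*)+\tfrac\alpha2\operatorname{tr}M-\beta .$$
Comparison with $(x^*,x^*x^{*\top})$ gives $f\le\Lambda(x^*)+2\beta$. Thus $\operatorname{tr}M\le6\beta/\alpha$, and
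$$\phi(x)\le f+\operatorname{tr}\Sigma\le\min\phi+\alpha+2\beta+6\beta/\alpha\le\min\phi+\epsilon .\qquad∎$$

## 3 Algorithm

Theorem 1 leads to the following method for diagonal $F$.

**Step 0 (Initialization).** Given $d$ and $\epsilon$, set $\kappa,\alpha,\beta,\delta$ as above.

**Step 1 (Select the result spaces).** For each set $S$ of at most $\kappa$ rows, take a $\delta$-net of the unit ball of their span, with at most $(3/\delta)^\kappa$ points.

**Step 2 (Solve the subproblems).** For each such $S$ and each net point $\lambda$, solve ${\rm CP}_{S,\lambda}$ to within $\beta$.

**Step 3 (Termination).** Among the points $x$ obtained, output one with the least value of $\phi$.

**Theorem 2.** *If $F$ is diagonal with effective index at most $d$, the algorithm finds an $\epsilon$-optimal point after at most*
$$\big(60(K+1)\,\epsilon^{-3/2}\big)^{\lceil4d\rceil}$$
*convex subproblems.*

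*Proof.* One of the pairs $(S,\lambda)$ satisfies the conditions of Theorem 1. There are at most $(K+1)^\kappa$ sets $S$, and $3/\delta\le60\epsilon^{-3/2}$. ∎

*Remark 1.* Suppose that the data are rational, $\mathcal X$ is a polytope and $d$ is fixed. The nets can be replaced by rational grids, and each subproblem can be solved to within $\beta$ by the ellipsoid method [17]. The running time is then polynomial in the input length and $1/\epsilon$.

*Remark 2.* Let $\phi_i$ have quadratic part $\|x\|^2-a(c_i^\top x)^2$, up to a positive factor, with arbitrary unit vectors $c_i$. By Lemma 1(4), the effective index is at most $a$, whatever the number of functions.

## 4 Lower bound

We use ETH in the following form [16]: for some $c>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{c\nu})$. We shall turn such a formula into an instance of QMP with bounded effective index and a gap of $2^{-O(\nu/\log\nu)}$.

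An assignment will be written as $m$ digits. The $j$th block of $F$ will have a positive eigenvalue when digit $j$ is the first undecided one. Each block has its own concave directions, so the blocks must cancel one another's concavity. This requires changes of scale, each of which shrinks the gap. The first step is to make do with $O(m/\log m)$ of them.

### 4.1 A family of staircases

Fix $h\ge3$ and $L=2^h$. For $i\ge1$, let $\ell(i)$ be the largest power of two dividing $i$. Divide the *positions* $1,\dots,m$ into consecutive *groups* $i=1,\dots,L-1$. Group $i$ consists of a *marker* $t_i$ followed by a *run* $R_i$ of $\ell(i)$ positions. Thus
$$m=L-1+hL/2 .$$

Say that $i$ *covers* $i'$ if $i\le i'<i+\ell(i)$. The numbers covering $i'$ are the nonzero truncations of its binary expansion. This gives the following facts.

- Covering is transitive.
- The runs of the groups covering $i'$ have total length $i'$.
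- If $i$ covers $i'$, the runs of the groups after $i$ that cover $i'$ have total length $i'-i$.
- $\ell(i+\ell(i))\ge2\ell(i)$.

For each position $j$, let $D_j$ be the set of positions $k<j$ that are markers or lie in a run $R_i$ with $i$ covering the group of $j$. Then $|D_j|\le2L$.

Now take any nonempty set $\mathcal J$ of positions and any integers $a_j$, $j\in\mathcal J$. For $1\le k\le m+1$, define the staircases and their upper envelope by
$$g_j(k)=a_j-|D_j\cap[1,k)|,\qquad g(k)=\max_{j\in\mathcal J}g_j(k).$$
Call $j\in\mathcal J$ *active at $k$* if $g_j(k)=g(k)$.

**Lemma 3.** *For every choice of $\mathcal J$ and $(a_j)$, the following hold.*

1. *At most two indices $j$ are active at their own position $j$.*
2. *The positions can be divided into at most 13 intervals. On each interval $J$, the set of active indices is constant, and all active $j$ with $D_j\cap J\neq\emptyset$ have the same set $D_j\cap J$.*

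*Proof.* If $j$ is active at $k$ and $e$ is active at $k'\ge k$, then
$$|D_j\cap[k,k')|\ \ge\ g(k)-g(k')\ \ge\ |D_e\cap[k,k')|.\tag{1}$$

Suppose that $j<e$ are both active at their own positions. By (1), $D_e\cap[j,e)$ is empty, so $[j,e)$ contains no marker. Hence $j$ lies in a run $R_i$, and $e\in R_i$ or $e=t_{i+1}$. The first case would give $j\in D_e$. So $e=t_{i+1}$, which proves part 1.

Call $k$ a *switch* if there are $j$ active at $k$ and $j'$ active at $k+1$ with $k\in D_j\setminus D_{j'}$. Suppose that $k$ is not a switch.

- If no $j$ active at $k$ has $k\in D_j$, then $g(k+1)=g(k)$, and the active sets at $k$ and $k+1$ agree.
- Otherwise every $j'$ active at $k+1$ has $k\in D_{j'}$. Then $g(k+1)=g(k)-1$, the two active sets again agree, and $k\in D_j$ for all their members.

It is therefore enough to show that there are at most six switches. We then use each switch as a one-point interval, together with the at most seven remaining intervals.

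The *kind* of a switch $k$ is $g(k)-g(k+1)\in\{0,1\}$. Let $k<k'$ be switches of the same kind. Take $j,j'$ as above for $k$, and take $e$ active at $k'$ with $k'\in D_e$. For kind 0, the index $j'$ is also active at $k$, and we put $H=[k,k')$. For kind 1, the index $e$ is also active at $k'+1$, and we put $H=(k,k']$. In both cases (1) gives
$$|D_{j'}\cap H|\ge|D_e\cap H|.\tag{2}$$

First, $k$ is not a marker. Otherwise $j'\le k$, so the left side of (2) is zero, while $D_e$ contains both $k$ and $k'$.

Next suppose that $k\in R_i$ and $k'\in R_{i'}$, and write $\ell=\ell(i)$. We claim that $i'=i+\ell$.

If $i'<i+\ell$, then $i$ covers $i'$, so $D_e$ contains $k$, $k'$ and all markers in $H$. Since $k\notin D_{j'}$, either $j'\le k$ or the group of $j'$ is at least $i+\ell$. In either case $D_{j'}\cap H$ contains only markers. This contradicts (2).

If $i'>i+\ell$, we use (1) for $j$ and $e$. From position $k$ onward, $D_j$ contains at most $\ell$ positions of $R_i$, at most $\ell-1$ markers, and at most $\ell-1$ positions of later runs. Thus $|D_j\cap[k,k')|<3\ell$. On the other hand, $D_e\cap[k,k')$ contains $i'-i>\ell$ markers. If $i'<i+3\ell$, then $i+\ell$ covers $i'$, so this set also contains the run $R_{i+\ell}$, of length at least $2\ell$. In all cases it has at least $3\ell$ elements, contradicting (1). This proves the claim.

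Three switches of one kind cannot all lie in runs. By the claim, the last two would lie in the same run, which the claim itself excludes. Only the last switch of a kind can be a marker. So there are at most three switches of each kind. ∎

### 4.2 The instance

Take a 3-CNF formula in at most $mh$ variables. Write an assignment as $y\in\{0,\dots,L-1\}^m$, with $h$ variables in each digit.

To each position $k$ attach a *segment* $U_k$. If $k$ lies in a run, let $U_k=\{k\}$. For a marker, let $U_{t_i}=R_{i-1}\cup\{t_i\}$, with $R_0=\emptyset$. Each position lies in at most two segments. Moreover,
$$\text{if $k$ is the least element of $D_j$ with $k\ge a$, then } a\in U_k.\tag{3}$$
Indeed, if $k$ lies in a run then $k-1\in D_j$, and if $k=t_i$ with $i>1$ then $t_{i-1}\in D_j$.

Let $\psi_k(y)$ be the standard basis vector indexed by the restriction of $y$ to $U_k$.

The polytope $\mathcal X$ is defined as follows. For each union $U$ of at most three segments there is a probability table on the values of the digits in $U$. Any two tables must have the same marginal on their common digits. Hence, for a function $f$ of at most three segments, $\mathbb Ef$ is well defined and linear in the tables. We add further coordinates, tied to the tables by the linear equations
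$$x_k=\mathbb E\psi_k,\qquad x_{lk}=\mathbb E(\psi_l\otimes\psi_k)\quad(l<k),\qquad u_k=\mathbb Ey_k/L .$$
The vector $x$ of all coordinates has norm at most $m^2$. We rescale it in Theorem 5.

Write $\operatorname{Var}f=\mathbb E\|f\|^2-\|\mathbb Ef\|^2$, and define covariances in the same way. Second moments are always expressed linearly in the tables, and means are expressed in the coordinates $x_k,x_{lk},u_k$. Put
$$\eta=\frac1{400m^5},\qquad\rho=400m^8,\qquad w_j(k)=\rho^{-2|D_j\cap[1,k)|}.$$
Note that $\eta\rho=m^3$.

Let $v=(v_0,v_1,\dots,v_m)$, where $v_0$ is a scalar and $v_k$ has the dimension of $\psi_k$. Define the symmetric matrix $F_j(x)$ by
$$
\begin{aligned}
v^\top F_j(x)v={}&\sum_{k,l\in D_j}\sqrt{w_j(k)w_j(l)}\,\operatorname{Cov}\big(\langle v_k,\psi_k\rangle,\langle v_l,\psi_l\rangle\big)\\
&+v_0^2\,w_j(j)\operatorname{Var}(y_j/L)\\
&-\tfrac14\sum_{k\in D_j}w_j(k)\|v_k\|^2\operatorname{Var}\psi_k\\
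&-\eta\sum_{l,k\in D_j,\ l<k}w_j(l)\operatorname{Var}\big((v_0\psi_l-v_l)\otimes\psi_k\big)\\
&-\eta\|v\|^2\sum_{k=1}^mw_j(k)\big(\operatorname{Var}\psi_k+\operatorname{Var}(y_k/L)\big).
\end{aligned}\tag{4}
$$
Its quadratic part in $x$ is $P_j-N_j$, where
$$N_j=\Big(\sum_{k\in D_j}\sqrt{w_j(k)}\langle v_k,x_k\rangle\Big)^2+v_0^2\,w_j(j)\,u_j^2,\tag{5}$$
$$
\begin{aligned}
P_j={}&\tfrac14\sum_{k\in D_j}w_j(k)\|v_k\|^2\|x_k\|^2+\eta\sum_{l,k\in D_j,\ l<k}w_j(l)\|v_0x_{lk}-v_l\otimes x_k\|^2\\
&+\eta\|v\|^2\sum_{k=1}^mw_j(k)\big(\|x_k\|^2+u_k^2\big).
\end{aligned}\tag{6}
$$
Both forms lie between $0$ and $\|v\|^2\|x\|^2$.

Let $F$ be block diagonal. Its blocks are $F_1,\dots,F_m$ and, for each clause, a $1\times1$ block equal to the probability that the clause is false. The clause blocks are linear in $x$.

### 4.3 The gap

**Theorem 3.** *If the formula is satisfiable, then $F(x)=0$ for some $x\in\mathcal X$. Otherwise $\lambda_{\max}(F(x))\ge\rho^{-4L}/(64m^4)$ for every $x\in\mathcal X$.*

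*Proof.* If all tables are concentrated on a satisfying assignment, then every variance, covariance and clause block vanishes.

Now let the formula be unsatisfiable and let $x\in\mathcal X$. Let $z_a$ be a most likely value of digit $a$, and put $\sigma_a=\Pr(y_a\ne z_a)$. If $\sigma_a\le1/(8m)$ for all $a$, then a clause falsified by $z$ is false with probability at least $1/2$, and we are done.

Otherwise let $j$ be the first position with $\sigma_j>1/(8m)$. We test $F_j$ with
$$v=(1,\psi_1(z),\dots,\psi_m(z)),\qquad\|v\|^2=m+1\le2m .$$
Let $\chi_k$ be the indicator that $y$ and $z$ differ on $U_k$, and put
$$\pi_k=\mathbb E\chi_k,\qquad W=\sum_{k\in D_j}w_j(k)\pi_k,\qquad w=w_j(j).$$
We have $\sigma_k\le\pi_k\le\sum_{a\in U_k}\sigma_a$. By the choice of $j$, it follows that $\sum_{k\in D_j}\pi_k\le1/4$. We estimate the five lines of (4) in order.

Since $\langle v_k,\psi_k\rangle=1-\chi_k$ and $\mathbb E\chi_k\chi_l\ge0$, the Cauchy–Schwarz inequality shows that the first line is at least
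$$W-\Big(\sum_{k\in D_j}\sqrt{w_j(k)}\,\pi_k\Big)^2\ge\tfrac34W .$$

Two independent copies of $y_j$ differ with probability at least $\sigma_j$, so $\operatorname{Var}y_j\ge\sigma_j/2$. As $L\le m$, the second line is at least $w/(16m^3)$.

We have $\|\psi_k(y)-\psi_k(z)\|^2=2\chi_k$. Hence the third line is at least $-W/2$, and the fourth is at least $-2m\eta W$.

For the fifth line, note that $w_j(a)\sigma_a\le W+w$ for every position $a$. This follows from (3) if $D_j$ has an element $\ge a$, and otherwise $w_j(a)=w$. Since $w_j$ is nonincreasing,
$$\sum_kw_j(k)\pi_k\le\sum_k\sum_{a\in U_k}w_j(a)\sigma_a\le2m(W+w).$$
Also $\operatorname{Var}\psi_k+\operatorname{Var}(y_k/L)\le3\pi_k$. So the fifth line is at least $-12\eta m^2(W+w)$.

Adding these estimates gives
$$v^\top F_j(x)v\ge\Big(\frac14-2m\eta-12\eta m^2\Big)W+\Big(\frac1{16}-\frac3{100}\Big)\frac w{m^3}\ge\frac w{32m^3}.$$
The claim follows from $w\ge\rho^{-4L}$ and $\|v\|^2\le2m$. ∎

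### 4.4 The effective index and the complexity bound

The proof of Theorem 3 used only vectors $v$ that encode an assignment. The index must be bounded for all multipliers, and the middle sum in (6) is what makes this possible.

**Theorem 4.** *The effective index of $F$ is at most 4000.*

*Proof.* Let $\Gamma\succeq0$, let $\Gamma_j$ be its diagonal block for $F_j$, and put $T_j=\operatorname{tr}\Gamma_j$. Write $\Gamma_j=\sum_sv^s(v^s)^\top$, and let $E_jq=\sum_sq(v^s)$ for an expression $q$ that is quadratic in $v$. Then $P:=P_\Gamma=\sum_jE_jP_j$ and $N_\Gamma=\sum_jE_jN_j$. We abbreviate $\iota(\cdot,P)$ to $\iota(\cdot)$ and use Lemma 1 throughout.

Discard the indices with $T_j=0$. Write $T_j=\rho^{2a_j+b_j}$ with $a_j\in\mathbb Z$ and $0\le b_j<2$. Divide the indices into two classes according to whether $b_j<1$. By subadditivity, it suffices to prove $\iota(\sum_{j\in\mathcal J}E_jN_j)\le2000$ for each nonempty class $\mathcal J$.

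Apply Lemma 3 to $\mathcal J$ and $(a_j)$. Put $\Omega_k=\max_{j\in\mathcal J}T_jw_j(k)$. The last sum in (6) gives
$$P\succeq\eta\,\Omega_k\big(\|x_k\|^2+u_k^2\big).\tag{7}$$
We have $T_jw_j(k)=\rho^{2g_j(k)+b_j}$, and the numbers $b_j$ in one class differ by less than one. Therefore
$$T_jw_j(k)\le\Omega_k/\rho\quad\text{whenever $j$ is not active at $k$}.\tag{8}$$

*The terms in $u_j^2$.* Each has rank one. By Lemma 3(1), all but at most two have $j$ inactive at $j$. By (7) and (8), each of those has $\iota\le1/(\eta\rho)=m^{-3}$. Together these terms contribute at most 3.

*Splitting the long squares.* In the first square of (5), make one partial sum for each interval $J$ of Lemma 3 on which $j$ is active, and one for all remaining positions. By the Cauchy–Schwarz inequality, the total of these squares over $j\in\mathcal J$ is at most
$$14\Big(N^{\rm in}+\sum_JN^J\Big),$$
where
$$N^J=\sum_{j\text{ active on }J}E_j\Big(\sum_{k\in D_j\cap J}\sqrt{w_j(k)}\langle v_k,x_k\rangle\Big)^2,$$
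$$N^{\rm in}=m\sum_{\substack{j\in\mathcal J,\ k\in D_j\\ j\text{ inactive at }k}}w_j(k)\,E_j\langle v_k,x_k\rangle^2 .$$
The last sum has at most $m^2$ terms. By (7) and (8), each has $\iota\le m^{-3}$. Hence $\iota(N^{\rm in})\le1$.

*One interval.* Fix $J$ with $N^J\ne0$, and let $D$ be the common nonempty set $D_j\cap J$. For the indices $j$ that contribute to $N^J$ and for $k\in D$,
$$w_j(k)=w_j(\min J)\,\omega(k),\qquad\omega(k)=\rho^{-2|D\cap[1,k)|}.$$
Put $E=\sum_jw_j(\min J)E_j$, summed over those indices, and $T=E\|v\|^2$.

Write $v_k=v_0\bar v_k+\tilde v_k$, where $\bar v_k=E(v_0v_k)/Ev_0^2$, or $\bar v_k=0$ if $Ev_0^2=0$. Then $E(v_0\tilde v_k)=0$, and $\tau_k:=E\|\tilde v_k\|^2\le E\|v_k\|^2\le T$. This orthogonality gives
$$N^J=(Ev_0^2)\Big(\sum_{k\in D}\sqrt{\omega(k)}\langle\bar v_k,x_k\rangle\Big)^2+E\Big(\sum_{k\in D}\sqrt{\omega(k)}\langle\tilde v_k,x_k\rangle\Big)^2\tag{9}$$
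and
$$E\|v_0x_{lk}-v_l\otimes x_k\|^2=(Ev_0^2)\|x_{lk}-\bar v_l\otimes x_k\|^2+\tau_l\|x_k\|^2 .$$

Let $M_k=\omega(k)E\langle\tilde v_k,x_k\rangle^2$, which has trace $\omega(k)\tau_k$. Recall that $\omega(l)\ge\rho^2\omega(k)$ for $l<k$ in $D$. The three sums in (6) show that $P\succeq a\,\omega(k)\|x_k\|^2$ for each of the values
$$a=\tau_k/4,\qquad a=\eta\rho^2\tau_l\quad(l\in D,\ l<k),\qquad a=\eta T .$$

If $\tau_k\le T/\rho$, the third value gives $\iota(M_k)\le m^{-3}$. Let $k^*$ be the first element of $D$ with $\tau_{k^*}>T/\rho$, if there is one. The first value gives $\iota(M_{k^*})\le4$. For $k>k^*$, the second value with $l=k^*$ gives $\iota(M_k)\le m^{-3}$.

The first term of (9) has rank at most one. The second is at most $2M_{k^*}+2m\sum_{k\ne k^*}M_k$, where $M_{k^*}$ is omitted if $k^*$ does not exist. Therefore
$$\iota(N^J)\le1+8+2/m\le10 .$$

The class $\mathcal J$ thus contributes at most $3+14(1+13\cdot10)=1837$. ∎

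**Theorem 5.** *Assume ETH. Consider rational instances of QMP in which $\mathcal X$ is a polytope and the effective index is at most 4000, so that the Lagrangian index is at most 8000. No algorithm finds an $\epsilon$-optimal point of every such instance in time*
$$(s/\epsilon)^{o(\log\log(1/\epsilon))},$$
*where $s$ is the encoding length. In particular, none does so in time polynomial in $s$ and $1/\epsilon$.*

*Proof.* Given a formula in $\nu$ variables, take the least $h\ge3$ with $h^2L/2\ge\nu$. Then $mh\ge\nu$ and $h^2L=O(\nu)$.

Build the instance of Section 4.2, substitute $x=m^2x'$, and divide $F$ by $m^4$. The result satisfies the normalizations of Section 1, and its effective index is unchanged.

Every table involves $O(L)$ digits, so it has $2^{O(hL)}$ entries. All coefficients are rational, with $O(hL)$ bits. Hence the instance can be written down in time $2^{O(hL)}$.

Put $\epsilon=\rho^{-4L-1}$. Then $\log(1/\epsilon)=\Theta(hL)$ and $\log\log(1/\epsilon)=\Theta(h)$. By Theorem 3, the optimal value is at most $0$ if the formula is satisfiable. Otherwise it is at least $\rho^{-4L}/(64m^8)\ge3\epsilon$.

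Given an $\epsilon$-optimal point $x'$, we can therefore decide satisfiability by testing whether $2\epsilon I-F(x')\succeq0$. An algorithm with the stated running time would do this in total time $2^{o(h^2L)}=2^{o(\nu)}$, contradicting ETH. ∎

*Remark 3.* The proof of Theorem 3 uses one scalar inequality $v^\top F_j(x)v\le0$ for each pair $(j,z)$. Listing these inequalities would give a diagonal instance, to which Theorem 2 applies, but there are at least $2^\nu$ of them. The matrix inequality implies all of them and has size only $2^{O(\nu/\log\nu)}$.

## 5 Conclusions

The polynomial dependence on $1/\epsilon$ known for one quadratic with few negative eigenvalues extends to any number of scalar quadratics of bounded effective index. Under ETH, it does not extend to quadratic matrix inequalities that satisfy the same condition.

We have not optimized the constant 4000, and the least index at which the lower bound holds is not determined here. Theorem 2 needs the effective index. Our results do not decide whether a bounded Lagrangian index alone gives a fully polynomial scheme for explicitly listed scalar constraints.
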